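# The Value of an Adaptive Dirichlet Hyperparameter for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes mixture with a symmetric Dirichlet prior predicts by adding a constant $\alpha$ to every count. We ask how much worst-case regret can be saved if $\alpha$ is chosen anew before each symbol, as an arbitrary function of the past.

For sample size $n$ and alphabet size $m$, we prove that the saving is at most $\frac12\log m+O(\log(2+n/m))$. When $n/m$ converges, the answer alternates infinitely often as the limit grows: it is $\frac12\log m+O(1)$ inside an explicit sequence of windows and $O(1)$ between them. When $m\ge 2.14n$, the constant $\alpha=1/3$ is within $O(m^{-2})$ of the best adaptive rule. No prior on $\alpha$ achieves the logarithmic saving. It is achieved by a rule that moves $\alpha$ against the evidence.

## 1 Introduction

A simple way to predict the next symbol of a sequence is to add a number $\alpha$ to each count and normalize. Laplace's rule uses $\alpha=1$ and the Krichevsky–Trofimov estimator [12] uses $\alpha=1/2$. These rules are Bayes mixtures with Dirichlet priors, and they are cheap substitutes for the minimax optimal normalized maximum likelihood (NML) distribution [15].

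The best constant depends on the sample size $n$ and the alphabet size $m$. For fixed $m$, Watanabe and Roos [16] obtained asymptotic minimaxity with a value slightly below $1/2$. Jääsaari [10], and later Jääsaari, Leppä-aho, Silander and Roos [11], proved that the best constant is exactly $1/3$ when $n>2$ and $m>\frac52n+\frac4{n-2}+\frac32$. The computations in [10] place the limiting threshold for $m/n$ between $2.1$ and $2.2$. They also show that the optimized mixture stays well above the NML regret when $m$ and $n$ are comparable.

In practice, $\alpha$ is often estimated from the data or given a prior of its own. It is therefore natural to ask whether the constant $1/3$, or the best constant in general, remains optimal when the hyperparameter may react to the data. We write $G(n,m)$ for the largest reduction in worst-case regret that any such rule can achieve. Our contributions are the following.

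- We prove that $G(n,m)\le\frac12\log m+C\log(2+n/m)$ for all $n$ and $m$, with an absolute constant $C$ (Theorem 12). In comparison, the distance to NML is linear in $m$ when $n$ is proportional to $m$.
- We prove that $G(n,m)=O(m^{-2})$ when $m\ge2.14n$, and that this order is attained (Theorem 7 and Example 8).
- We identify disjoint windows $W_2\approx(0.467,0.487)$, $W_3\approx(1.028,1.047),\dots$ for the limit of $n/m$. Inside them $G=\frac12\log m+O(1)$, and between them $G=O(1)$ (Theorems 9 and 16).
- We give an explicit rule that attains the logarithmic saving, and show that a prior on $\alpha$ saves only $O(1)$ in the same setting (Lemmas 14 and 15).

Section 2 sets up the problem. Section 3 studies fixed hyperparameters and defines the windows. Section 4 reviews related work and proves the main results, and Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Regret and adaptive rules

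Logarithms are natural and $n,m\ge2$. The regret of a distribution $q$ on a sequence $x^n$ with counts $n_1,\dots,n_m$ is
$$\operatorname{regret}(q,x^n)=\log\frac{\prod_j(n_j/n)^{n_j}}{q(x^n)}.$$
Its minimax value is $\log C_n^m$, where $C_n^m$ is the sum of the numerator over all sequences [15].

For $0\le t<n$, step $t$ produces $x_{t+1}$. Its *level* $k_t$ is the number of occurrences of $x_{t+1}$ in $x^t$. An *adaptive rule* predicts the first symbol uniformly and then uses
$$q(x_{t+1}\mid x^t)=\frac{k_t+\alpha_t}{t+m\alpha_t},$$
where $\alpha_t\in[0,\infty]$ is any function of $x^t$, $n$ and $m$. Equivalently, each prediction is a convex combination of the empirical and uniform distributions.

A constant $\alpha_t=\alpha$ gives the Dirichlet mixture $p_\alpha$. Every mixture $\int p_\alpha\,\pi(d\alpha)$ is also an adaptive rule, since its predictions are posterior averages of such combinations.

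Let $R_{\rm fix}$ and $R_{\rm ad}$ be the infima of the worst-case regret over constants and over adaptive rules, respectively. Then $\log C_n^m\le R_{\rm ad}\le R_{\rm fix}$, and we define
$$G(n,m)=R_{\rm fix}-R_{\rm ad},\qquad L=\log(2+n/m).$$

### 2.2 Mathematical preliminaries

The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless a subscript indicates otherwise, except that in results involving a ratio $\rho$ they may depend on $\rho$.

For a given $\alpha$, put
$$a_k=\frac1{k+\alpha},\quad H_k=\sum_{i<k}a_i,\quad \bar a_k=\frac{H_k}k,\quad b_t=\frac1{t/m+\alpha},\quad \bar b=\frac1n\sum_{t<n}b_t .$$
Then $p_\alpha(x_{t+1}\mid x^t)=b_t/(ma_{k_t})$. The *score* is
$$S_t=\frac{\partial}{\partial\alpha}\log p_\alpha(x^t)=\sum_{u<t}X_u,\qquad X_u=a_{k_u}-b_u .$$
For $\alpha\ge1/3$, the numbers $a_k$, $b_t$ and $|X_t|$ are at most $3$. The function $h_t=\sum_{u<t}(b_u-\bar b)$ is concave and nonnegative, with $h_0=h_n=0$. Sums over $u\ge t$ always end at $n-1$.

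The averages $\bar f_k=\frac1k\sum_{i<k}f(a_i)$ of a function $f$ satisfy
$$\bar f_k-\bar f_{k+1}=\frac1{k(k+1)}\sum_{i<k}\bigl(f(a_i)-f(a_k)\bigr).\tag{1}$$
Thus $\bar a_k$ is strictly decreasing, and $|\bar f_k-\bar f_l|\le\lambda|\bar a_k-\bar a_l|$ if $f$ is $\lambda$-Lipschitz on $(0,a_0]$.

For $\alpha\le1/2$ and $k\ge1$, convexity gives
$$k\bar a_{k+1}\ge H_{k+1}-\frac{a_0+a_k}2\ge\int_0^k\frac{dy}{y+\alpha}+\frac15,\tag{2}$$
because the trapezoidal error on $[0,1]$ alone is at least $\frac43-\log3>\frac15$.

Besides standard probability inequalities, we use two known facts.

**(I)** The function $y\mapsto1/y-\psi^{(1)}(y+\alpha)$, where $\psi^{(1)}$ is the trigamma function, is either positive on $(0,\infty)$, or positive up to one point and negative after it. This is shown in the proof of [10, Lemma 5], using [2].

**(II)** For fixed $x^n$, the derivative of $\log p_\alpha(x^n)$ has at most one zero in $\alpha\in(0,\infty)$ [13].

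## 3 Fixed hyperparameters

### 3.1 Worst-case counts

Let $\varphi(y)=y\log y-\log\Gamma(y+\alpha)+\log\Gamma(\alpha)$, with $\varphi(0)=0$, and let $c_k=\varphi(k)/k$. Then
$$\operatorname{regret}(p_\alpha,x^n)=\sum_j\varphi(n_j)-n\log n+\sum_{t<n}\log(t+m\alpha).$$
The role of $1/3$ in [10] comes from the tie $c_1=c_2$. We need all of the ties.

**Lemma 1.** *There are numbers $\frac13=\beta_1<\beta_2<\dots<\frac12$ such that $c_{k+1}-c_k$ has the sign of $\alpha-\beta_k$. For $\alpha\in[\frac13,\frac12]$,*
$$c_{k+1}-c_k=\theta_k(\alpha-\beta_k)(\bar a_k-\bar a_{k+1})\quad\text{with}\quad\tfrac49\le\theta_k\le\tfrac94 .$$

*Proof.* The function $y\varphi'-\varphi$ vanishes at $0$ and has derivative $y\varphi''$. By (I), $\varphi(y)/y$ therefore increases strictly and then possibly decreases strictly. At $\alpha=1/2$ it always increases, since convexity gives $\sum_{i\ge0}(y+i+\frac12)^{-2}<1/y$.

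The difference $c_{k+1}-c_k$ has $\alpha$-derivative $\bar a_k-\bar a_{k+1}>0$ and tends to $-\infty$ as $\alpha\to0$. It thus has a unique zero $\beta_k<1/2$, and direct calculation gives $\beta_1=1/3$. At $\alpha=\beta_k$, unimodality gives $c_{k+2}<c_{k+1}$, so $\beta_{k+1}>\beta_k$.

Finally, (1) and $a_i-a_k=(k-i)a_ia_k$ show that the derivative varies by a factor of at most $9/4$ on $[\frac13,\frac12]$. Integrating it from $\beta_k$ gives the formula. □

Put $\beta_0=0$. For $\alpha\in[\beta_{K-1},\beta_K]$, the largest $c_k$ is $c_K$. Setting $\delta(k)=kc_K-\varphi(k)\ge0$, we get
$$\operatorname{regret}(p_\alpha,x^n)=U-\sum_j\delta(n_j),\qquad U=nc_K-n\log n+\sum_{t<n}\log(t+m\alpha).\tag{3}$$
In particular, $R_{\rm fix}\le U$.

We call $(\alpha,r,K)$ *balanced* if $K\ge2$, $\bar a_K\le\bar b\le\bar a_r$, and one of the following holds:

- $r=K$ and $\alpha\in[\beta_{K-1},\beta_K]$;
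- $r=K-1$ and $\alpha=\beta_{K-1}$.

In both cases $\delta(r)=\delta(K)=0$. The *defect* of a sequence is
$$D=\sum_{j:\,n_j>0}n_j\operatorname{dist}\bigl(\bar a_{n_j},[\bar a_K,\bar a_r]\bigr).$$

**Lemma 2.** *A balanced triple exists for all $n,m$. For every balanced triple there is a number $J$ such that all sequences satisfy*
$$\sum_j\delta(n_j)\le D,\qquad\Bigl|\sum_{t<n}a_{k_t}^2-J\Bigr|\le6(|S_n|+D).$$

*Proof.* The function $U$ is continuous in $\alpha$ and has derivative $n(\bar b-\bar a_K)$ on $(\beta_{K-1},\beta_K)$. This is negative for $K=1$ and positive for $K=n$. Hence $U$ has an interior minimum on $(0,\beta_n)$, and its one-sided derivatives there give a balanced triple.

Lemma 1 gives $|c_{k+1}-c_k|\le\bar a_k-\bar a_{k+1}$. Summing between $n_j$ and the nearer of $r$ and $K$ proves the first inequality.

Let $\Lambda$ be the piecewise linear function with $\Lambda(\bar a_k)=\frac1k\sum_{i<k}a_i^2$. By (1), its slopes lie in $[0,6]$. Let $\lambda$ be its slope on $[\bar a_K,\bar a_r]$, taking $\lambda=0$ if $r=K$. Then
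$$|\Lambda(y)-\Lambda(\bar b)-\lambda(y-\bar b)|\le6\operatorname{dist}(y,[\bar a_K,\bar a_r]).$$
Substitute $y=\bar a_{n_j}$, multiply by $n_j$ and sum. Since $\sum_jn_j(\bar a_{n_j}-\bar b)=S_n$, we may take $J=n\Lambda(\bar b)$. □

### 3.2 The windows

If $n/m\to\rho$, then $\bar b\to\rho^{-1}\log(1+\rho/\alpha)$, which decreases from $a_0$ to $0$ as $\rho$ grows. For $K\ge2$ and $\alpha\le1/2$, let $z_K(\alpha)$ be the value of $\rho$ at which this limit equals $\bar a_K$. By (2), $z_K(\alpha)<K-1$.

**Lemma 3.** *Let $Y$ be uniform on $\{0,\dots,K-1\}$ and let $Y'$ be uniform on $[0,z_K(\alpha)]$. Then $\mathbb E(Y+\alpha)^{-2}>\mathbb E(Y'+\alpha)^{-2}$. Moreover, $z_K$ is strictly increasing.*

*Proof.* Write $z=z_K(\alpha)$ and $g(y)=\mathbb E(y-Y)_+-\mathbb E(y-Y')_+$. On $(0,z]$ we have
$$\frac{g(y)}{y^2}=\frac1{Ky^2}\sum_{0\le k\le y}(y-k)-\frac1{2z}.$$
This decreases from $+\infty$, as its derivative has the sign of $\lfloor y\rfloor-y$. On $[z,\infty)$, the function $g$ is nonincreasing. So $g$ changes sign at most once, from positive to negative.

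For $s=1,2$,
$$\mathbb E(Y+\alpha)^{-s}-\mathbb E(Y'+\alpha)^{-s}=s(s+1)\int_0^\infty\frac{g(y)\,dy}{(y+\alpha)^{s+2}} .$$
The integral vanishes for $s=1$ by the definition of $z$. Inserting the strictly decreasing factor $1/(y+\alpha)$ makes it positive, which proves the inequality. Implicit differentiation of the equation defining $z$ now gives $z_K'>0$. □

The *windows* are the intervals
$$W_K=\bigl(z_K(\beta_{K-1}),\,z_K(\beta_K)\bigr),\qquad K\ge2 .$$
They are nonempty by Lemma 3. They are separated because $z_K(\beta_K)<z_{K+1}(\beta_K)$, and they tend to infinity because $\bar a_K\to0$.

The first window begins at the positive root $\rho_1\approx0.4674$ of $\log(1+3\rho)=15\rho/8$. Its reciprocal, about $2.139$, agrees with the numerical threshold in [10].

## 4 Adaptive hyperparameters

### 4.1 Related work

Priors on $\alpha$ go back to Good [7], and MacKay and Peto [14] fit Dirichlet hyperparameters by marginal likelihood. Interpolation with data-dependent weights is standard in language modeling [4]. Hutter [9] proves sequence-dependent regret bounds for a Dirichlet-like rule with a particular adaptive parameter. Feder et al. [5] compare a mixture over $\alpha$ with non-Dirichlet priors in expected loss. Yang and Barron [17] come close to NML with codes of a different form. These works do not optimize the worst-case regret over all adaptive hyperparameters, and the closest results on that question are those for constants [10, 11, 16].

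Several of our tools are familiar. Lemma 4 is the easy half of superhedging duality [6], and random adversaries are a standard source of regret lower bounds [1]. Lemmas 5 and 6 are busy-period arguments from queueing theory. Lemma 11 uses the drift of a Brownian bridge. It needs a direct proof because martingales with history-dependent variances need not obey the usual local limit estimates [8]. Lemma 15 uses the telescoping argument for regularized leaders [3].

### 4.2 A source that defeats adaptation

Fix $\alpha\in[\beta_{K-1},\beta_K]$ with $K\ge2$, and an integer $1\le t_0<m$. Call a symbol *old* at time $t$ if at some time $s\le t$ its count exceeded the mean count $s/m$. We generate a sequence as follows, breaking ties by index.

1. If $t<t_0$, output an unused symbol.
2. Otherwise, if an old symbol has count at most $t/m$, output it.
3. Otherwise, output either the most frequent symbol that is not old or the least frequent old symbol.

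Steps of the first two types are *forced*, and steps of the third type are *free*. In a free step both candidates exist, because the first symbol output is old and not all counts can exceed the mean. The first candidate gives $X_t\ge0$ and the second gives $X_t<0$.

Any sequence obtained in this way is *admissible*. Let $Q$ be the distribution that randomizes each free step so that $X_t$ has conditional mean zero.

At most one symbol that is not old has a positive count. Also, old symbols always have count at least $\lfloor t/m\rfloor$. Indeed, if this holds at time $km$, then the $M_k\le m$ old symbols of count $k$ are output in the next $M_k$ steps, and every symbol that becomes old later has count above $k$. These are the only steps of the second type. Checking the three types now gives
$$\text{just before a step of level $k$, every old symbol has count at least $k$.}\tag{4}$$

Let $F$ be the sum of $\log(a_{k_t}/b_t)$ over the forced steps.

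**Lemma 4.** $\;G(n,m)\le U-R_{\rm ad}\le-\log\mathbb E_Q\exp\bigl(-F-\sum_j\delta(n_j)\bigr).$

*Proof.* The prediction of an adaptive rule $q$ lies on the line through the prediction of $p_\alpha$ and the uniform distribution. Hence
$$\frac{q(x_{t+1}\mid x^t)}{p_\alpha(x_{t+1}\mid x^t)}=1+\eta_tX_t,$$
where $\eta_t$ is determined by $x^t$. In a free step this ratio has conditional mean one. In a forced step $k_t\le t/m$, so the numerator is at most $1/m$ and the ratio is at most $a_{k_t}/b_t$. Therefore $\mathbb E_Q[e^{-F}q(x^n)/p_\alpha(x^n)]\le1$.

If $q$ has worst-case regret $R$, then (3) gives $q/p_\alpha\ge\exp(U-R-\sum_j\delta(n_j))$. Substituting this proves the claim. □

**Lemma 5.** *For a balanced triple, every admissible sequence satisfies*
$$D\le CL+\max_{0\le s\le n}\bigl[S_n-S_s-h_s-(n-s)(\bar a_r-\bar b)\bigr]+\max_{0\le s\le n}\bigl[-S_s-h_s-s(\bar b-\bar a_K)\bigr].$$
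*In particular,*
$$D\le CL+|S_n|+2\max_s(-S_s-h_s).\tag{5}$$

*Proof.* The two brackets equal $\sum_{u\ge s}(a_{k_u}-\bar a_r)$ and $\sum_{u<s}(\bar a_K-a_{k_u})$. Using the counts at time $t$, define
$$D_+(t)=\sum_{n_j<r}(H_{n_j}-n_j\bar a_r),\qquad D_-(t)=\sum_{n_j>K}(n_j\bar a_K-H_{n_j}),$$
so that $D=D_+(n)+D_-(n)$. A symbol that is not old has count at most $n/m$, and thus $H_{n_j}\le CL$.

A step of level $k<r$ changes $D_+$ by $a_k-\bar a_r$, and other steps leave it unchanged. Let $s$ be the time just after the last step of level at least $r$, or $0$ if there is none. By (4), $D_+(s)\le CL$. Hence $D_+(n)\le CL+\sum_{u\ge s}(a_{k_u}-\bar a_r)$.

If no step has level at least $K$, then $D_-(n)=0$. Otherwise let $s$ be the last such step, so that $D_-(n)\le D_-(s)+3$. By (4), the counts at time $s$ satisfy
$$\sum_{u<s}(a_{k_u}-\bar a_K)=\sum_j(H_{n_j}-n_j\bar a_K)\le CL-D_-(s).$$
Adding the two bounds completes the proof. □

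**Lemma 6.** *For every $A\ge1$ there are constants $m_0$ and $C_A$ with the following property. Suppose that $m\ge m_0L$, that $t_0\le73A\sqrt m$, and that an admissible sequence has $|S_u|\le2A\sqrt m$ for all $u\le t$. Then the forced steps $u\le t$ contribute at most $C_A$ to the score and at most $C_AL$ to $F$.*

*Proof.* Put $w=2A\sqrt m$. We first bound $M_k$ for $1\le k\le t/m$. For large $m_0$, we have $m\ge30$ and $2w+H_{k+1}<m/20$.

Let $s\le km$ be the time just after the last step before $km$ of level above $k$, or $0$ if there is none. Put $T=km-s$. By (4), all but at most one of the symbols output in these $T$ steps were unused at time $s$. Hence $T\ge(M_k-1)k$.

Each of the previously unused symbols runs through an initial segment of the levels $0,\dots,k$, on which the average of $a_i$ is at least $\bar a_{k+1}$. The exceptional symbol takes at most $k+1$ steps. Therefore
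$$f(T):=T\bar a_{k+1}-\sum_{u=km-T}^{km-1}b_u\le S_{km}-S_s+H_{k+1}\le2w+H_{k+1}.$$
The function $f$ is concave with $f(0)=0$, and (2) gives $f(km)\ge m/5-3\ge m/10$. So $f(T)\ge T/(10k)$, and
$$T/k\le10(2w+H_{k+1})<m/2 .$$
If $H_{k+1}\le8$, this gives $M_k\le20w+81$. If $H_{k+1}>8$, we use $b_u\le2/k$ for $u\ge km/2$ to get $f(T)\ge TH_{k+1}/(4k)$, and hence $M_k\le w+5$. In both cases $M_k^2\le C_Am$.

The forced step $km+i$ contributes at most $i/(mk^2)$ to the score and at most $i/(mk)$ to $F$. An initial step $u<t_0$ contributes at most $9u/m$ to either. Summing proves the lemma. □

These lemmas already settle the cases where the saving is bounded.

**Theorem 7.** *Let $\rho<\rho_1$. Whenever $n\le\rho m$, the worst-case regret of $p_{1/3}$ is at most $R_{\rm ad}+C/m^2$. In particular, $G(n,m)\le C/m^2$.*

*Proof.* Take $\alpha=1/3$ and $t_0=1$. Since $n<m$, we have $F=0$. Also $\delta(1)=\delta(2)=0$.

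Under $Q$, step $t$ repeats a symbol with conditional probability at most
$$\frac{a_0-b_t}{a_0-a_1}=\frac{4t}{m+3t}.$$
The average $\pi_t$ of these bounds over the first $t$ steps is at most $2t/m$. It is also at most $\pi=\rho^{-1}\int_0^\rho\frac{4y}{1+3y}\,dy$, and $\pi<1/2$ because $\rho<\rho_1$.

A first step of level $2$ at time $t$ requires $t/2$ earlier repeats followed by another repeat. By the Chernoff bound, the earlier repeats have probability at most $(4\pi_t(1-\pi_t))^{t/2}$. With $\lambda=4\pi(1-\pi)<1$, the probability that any count exceeds $2$ is thus at most
$$\sum_{t=2,4,\dots}\frac{4t}m\cdot\frac{8t}m\,\lambda^{t/2-1}\le\frac C{m^2}.$$
Lemma 4 proves the claim for large $m$. Increasing $C$ covers the finitely many other cases. □

**Example 8.** Let $n=3$ and $m\ge14$. Before each prediction, all observed symbols have equal counts, and NML gives them a larger probability than the unobserved ones. Thus NML is itself an adaptive rule. We have $C_3^m=m(m^2+9m+17)/27$, while $e^{R_{\rm fix}}=m(m+3)(m+6)/27$ by [10, Theorem 15]. Hence
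$$G(3,m)=-\log\Bigl(1-\frac1{(m+3)(m+6)}\Bigr),$$
so the order $m^{-2}$ in Theorem 7 cannot be improved.

**Theorem 9.** *If $n/m\to\rho$ and $z_{K-1}(\beta_{K-1})<\rho<z_K(\beta_{K-1})$ for some $K\ge3$, then $G(n,m)=O(1)$.*

*Proof.* Take $\alpha=\beta_{K-1}$, $r=K-1$ and $t_0=1$. For some $\varepsilon>0$ and all large $m$, we have $\bar a_K+\varepsilon\le\bar b\le\bar a_r-\varepsilon$.

The free steps contribute to the score a $Q$-martingale $N_t$ with increments bounded by $3$. By Kolmogorov's inequality, Azuma's inequality and a union bound, there are $A$ and $C$ such that, with probability at least $1/2$,
$$|N_s|\le A\sqrt m,\qquad-N_s\le C+\varepsilon s,\qquad N_n-N_s\le C+\varepsilon(n-s)\qquad\text{for all }s.$$
On this event, Lemma 6 and induction on $s$ give $0\le S_s-N_s\le C$ and $F\le C$. Lemma 5 then gives $D\le C$. Apply Lemmas 2 and 4. □

### 4.3 A bound for all sample sizes and alphabet sizes

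In general there is no margin $\varepsilon$, and (5) requires the score to end near zero. We show that it does so with probability at least of order $m^{-1/2}$.

Fix a balanced triple. We take an absolute constant $A$, then $B$ large in terms of $A$, and then $m_0$ large in terms of both. Until Theorem 12, assume $n\ge2m/5$ and $m\ge m_0L$. Put $t_0=\lceil72A\sqrt m\rceil$ and $\nu=BL$.

The quadratic variation of the score that remains at time $t$ is estimated by
$$v_t=\nu+J-\sum_{u<t}a_{k_u}^2-\sum_{u\ge t}b_u^2+2b_tS_t .$$
This depends only on $x^t$. With $d_t=b_t-b_{t+1}$, direct calculation gives
$$v_{t+1}=v_t-X_t^2-e_t,\qquad e_t=2d_tS_{t+1},\qquad\sum_td_t\le3.\tag{6}$$
Call a time $t$ *good* if $|S_t|\le\min\{A\sqrt m,\,(v_t)_+^{3/5}\}$. Time $0$ is good.

**Lemma 10.** *If the times $0,\dots,t$ of an admissible sequence are good, then*
$$\frac\nu2\le v_t\le2\nu+8\sum_{u\ge t}b_u\qquad\text{and}\qquad-S_t-h_t\le C\nu^{3/5}.$$
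*Moreover, $v_0\le12m$.*

*Proof.* We first show that the first claim implies the second, with an absolute constant. For $t_1=\lfloor m/5\rfloor\le n/2$,
$$h_{t_1}\ge\frac12\sum_{u<t_1}(b_u-b_{u+t_1})\ge\frac{t_1^2}{2m}\ge\frac m{72}.$$
Put $y_t=m(n-t)/n$. By concavity, $h_t\ge t/72$ for $t\le t_1$ and $h_t\ge y_t/72$ for $t\ge t_1$. There are three cases.

- If $t\le t_0$, then $S_t\ge0$.
- If $t_0\le t\le n/2$, then $h_t\ge A\sqrt m\ge|S_t|$.
- If $t\ge n/2$, then $\sum_{u\ge t}b_u\le2y_t$, and so $-S_t-h_t\le(2\nu+16y_t)^{3/5}-y_t/72\le C\nu^{3/5}$.

We prove the first claim by induction on $t$. Since $v_t$ depends only on $x^t$, we may continue the sequence as we like. At each free step $u\ge t$, choose $X_u\ge0$ if $S_u\le0$ and $X_u<0$ otherwise. Such a step leaves $|S_{u+1}|\le\max\{|S_u|,3\}$. Lemma 6 and induction on $u$ therefore give
$$|S_u|\le\sigma:=|S_t|+C_A\le2A\sqrt m\qquad(u\ge t).$$
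The induction hypothesis and (5) yield $D\le C(L+\nu^{3/5}+\sigma)$. By Lemma 2, a bound of the same form holds for $|v_n-\nu|$. Summing (6), we obtain
$$\Bigl|v_t-\nu-\sum_{u\ge t}X_u^2\Bigr|\le C(L+\nu^{3/5}+\sigma).$$
Also,
$$0\le\sum_{u\ge t}X_u^2\le3\sum_{u\ge t}(a_{k_u}+b_u)\le6\sum_{u\ge t}b_u+6\sigma .$$
Since $\sigma\le(v_t)_+^{3/5}+C_A$, for large $B$ we have $C(L+\nu^{3/5}+\sigma)+6\sigma\le(\nu+(v_t)_+)/4$. The first claim follows.

For $t=0$, the same continuation and Lemma 2 give $J\le m\sum_{k\ge0}a_k^2+\nu\le11m+\nu$. Hence $v_0\le11m+2\nu\le12m$. □

**Lemma 11.** *With $Q$-probability at least $c/\sqrt m$, all of the times $0,\dots,n$ are good.*

*Proof.* Let $\tau$ be the first time that is not good, or $n$ if there is none. For $t<\tau$, Lemma 10 and (6) give $|e_t|\le4d_tv_t^{3/5}$ and $|v_{t+1}-v_t|\le v_t/2$.

If $u$ maximizes $v$ on an interval $[s,t]$ with $t\le\tau$, then $v_u-v_s\le12v_u^{3/5}\le v_u/2$. Thus
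$$v_t\le2v_s\quad\text{and}\quad\nu/4\le v_t\le24m\qquad(s\le t\le\tau).\tag{7}$$
For $p>1$ we have $(v_u-v_{u+1})v_u^{-p}\le\int_{v_{u+1}}^{v_u}y^{-p}\,dy$, whichever endpoint is larger. Together with (6) and (7), this gives
$$\sum_{u<t}X_u^2v_u^{-p}\le C_p\,v_t^{1-p}\qquad(t\le\tau).\tag{8}$$

Put $Z_t=S_t/v_t$, so that $|Z_t|\le v_t^{-2/5}\le1/6$ for $t<\tau$. Define a distribution $P$ by multiplying the conditional $Q$-probability of each free step $t<\tau$ by $1-Z_tX_t$. This factor has conditional mean one.

*All times are good with $P$-probability at least $1/2$.* For $t<\tau$, (6) gives
$$Z_{t+1}-Z_t=\frac{X_t+Z_{t+1}(X_t^2+e_t)}{v_t}=O\bigl(v_t^{-1}+d_tv_t^{-4/5}\bigr).$$
Using this estimate to replace $Z_{t+1}$ by $Z_t$ in the middle expression, we get
$$Z_{t+1}-Z_t=\xi_t+O\bigl(X_t^2v_t^{-9/5}+d_tv_t^{-4/5}\bigr),\qquad\xi_t=\frac{X_t}{v_t(1-Z_tX_t)} .$$
The sum $N_t$ of $\xi_u$ over free steps $u<\min\{t,\tau\}$ is a $P$-martingale. By (7), (8) and Lemma 6,
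$$|S_\tau|\le v_\tau|N_\tau|+Cv_\tau^{1/5}+C_A .$$
For large $B$ and $m_0$, the last two terms sum to at most $\frac12\min\{A\sqrt m,v_\tau^{3/5}\}$. So if $\tau$ is not good and $2^i\le v_\tau<2^{i+1}$, then
$$|N_\tau|\ge\tfrac14\min\{A\sqrt m\,2^{-i},\,2^{-2i/5}\}.$$
In that case $v$ has not fallen below $2^{i-1}$ by time $\tau$, by (7).

If we stop $N$ when $v$ first falls below $2^{i-1}$, then (8) bounds its quadratic variation by $C2^{-i}$. By Kolmogorov's inequality, the event just described has probability at most $C(2^i/(A^2m)+2^{-i/5})$. Summing over $\nu/8\le2^i\le24m$ gives $C(A^{-2}+\nu^{-1/5})$, with $C$ independent of $A$ and $B$. This is at most $1/2$ when $A$ and $B$ are large.

*When all times are good, $P/Q\le C\sqrt m$.* Let $\Psi(S,v)=-S^2/(2v)-\frac12\log v$. For $|S|\le v^{3/5}$, $|X|\le3$ and $Z=S/v$, Taylor expansion gives
$$\Psi(S+X,v-X^2)-\Psi(S,v)=-ZX-\tfrac12Z^2X^2+O(X^2v^{-7/5}).$$
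The right side equals $\log(1-ZX)+O(X^2v^{-6/5})$. Since $\partial_v\Psi=O(v^{-4/5})$ in the relevant range, the term $e_t$ in (6) changes $\Psi$ by $O(d_t)$.

Now sum over $t$. The errors total $O(1)$ by (8), and the forced steps contribute at most $C_A$ by Lemma 6. Hence
$$\log\frac{P(x^n)}{Q(x^n)}\le\Psi(S_n,v_n)-\Psi(0,v_0)+C_A\le\frac12\log\frac{v_0}{v_n}+C_A\le\frac12\log m+C_A .$$
As $A$ is absolute, the two parts prove the lemma. □

**Theorem 12.** *There is an absolute constant $C$ such that, for all $n,m\ge2$,*
$$0\le G(n,m)\le\tfrac12\log m+C\log(2+n/m).$$

*Proof.* If $n<2m/5$, use Theorem 7.

Suppose next that $m<m_0L$. At $\alpha=1/2$, Stirling's formula shows that $\varphi(k)-k$ is bounded. The regret of $p_{1/2}$ therefore varies by at most $Cm$ over all sequences. Its smallest value is at most $\log C_n^m$, because $C_n^m$ is the $p_{1/2}$-expectation of the exponentiated regret. Hence $G\le Cm\le CL$.

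In the remaining case, consider the event of Lemma 11. On it, Lemma 10 gives $v_n\le2\nu$, so (5) gives $D\le CL$. Lemma 6 gives $F\le CL$. By Lemmas 2 and 4, $U-R_{\rm ad}\le\frac12\log m+CL$. □

**Corollary 13.** *If $n/m\to\rho\in(0,\infty)$, then $R_{\rm ad}-\log C_n^m\ge cm$ for large $m$.*

*Proof.* Take $\alpha$ and $K$ as in the proof of Theorem 12, with $\alpha=1/3$ and $K=2$ if $n<2m/5$. Then $R_{\rm ad}\ge U-O(\log m)$. Since $\bar a_{K-1}\ge\bar b$, the number $K$ is bounded, so $\delta(K+2)\ge c$ by Lemma 1.

Under $p_\alpha$, the counts are independent negative binomial variables of shape $\alpha$ and mean $n/m$, conditioned to sum to $n$. The conditioning event has probability at least $c/\sqrt m$ by Stirling's formula. Thus (3) gives
$$C_n^m=e^U\,\mathbb E_{p_\alpha}e^{-\sum_j\delta(n_j)}\le C\sqrt m\,e^{U-cm}.\qquad\square$$

### 4.4 An optimal rule inside the windows

Let $n/m\to\rho\in W_K$. By Lemma 3 and the intermediate value theorem, for large $m$ there is an $\alpha$ with $\bar b=\bar a_K$, and it can be chosen to converge to $z_K^{-1}(\rho)\in(\beta_{K-1},\beta_K)$.

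We use the balanced triple $(\alpha,K,K)$. Since $\alpha$ stays away from every $\beta_k$, Lemma 1 gives a constant $\mu>0$ with
$$\sum_j\delta(n_j)\ge\mu D.\tag{9}$$

**Lemma 14.** *Every mixture $\int p_\beta\,\pi(d\beta)$ has worst-case regret at least $U-C$, even if $\pi$ depends on $n$ and $m$. In particular, $R_{\rm fix}=U-O(1)$.*

*Proof.* Let $x^n$ have $\lfloor n/K\rfloor$ symbols of count $K$ and at most one other used symbol. This is possible because $\rho<K-1$. Both $D$ and $S_n$ are $O(1)$.

By Lemma 3, $I=\sum_t(a_{k_t}^2-b_t^2)\ge cm$. For small $\gamma$, the derivative of $\log p_{\alpha+\gamma}(x^n)$ is $S_n-\gamma I+O(m\gamma^2)$. For a suitable $C$, it is positive at $\gamma=-C/m$ and negative at $\gamma=C/m$.

By (II), the global maximum lies between these points. Hence $\sup_\beta p_\beta(x^n)\le Cp_\alpha(x^n)$, and the claim follows from (3) and Lemma 2. □

We now define the rule. Put $\theta=\min\{1/6,\mu/4\}$ and
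$$\Phi_t(\gamma)=\frac nK\sum_{k<K}\log(1+\gamma a_k)-\sum_{u<n}\log(1+\gamma b_u)-\log\frac{p_{\alpha+\gamma}(x^t)}{p_\alpha(x^t)}-(n-t)|\gamma|^3 .$$
Let $\gamma_t$ maximize $\Phi_t$ on $[-\theta,\theta]$, and let $q^*$ be the rule with $\alpha_t=\alpha+\gamma_t$. The marginal likelihood of the past enters with a minus sign, whereas empirical Bayes would maximize it.

**Lemma 15.** *The worst-case regret of $q^*$ is at most $U-\frac12\log m+C$.*

*Proof.* Fix any sequence, admissible or not. Put $g_t(\gamma)=\log(1+\gamma a_{k_t})-\log(1+\gamma b_t)$, so that $\Phi_t-\Phi_{t+1}=g_t-|\gamma|^3$. Let $I_t=\max\Phi_{t+1}-\Phi_{t+1}(\gamma_t)\ge0$. Telescoping gives
$$\log\frac{q^*(x^n)}{p_\alpha(x^n)}=\sum_{t<n}g_t(\gamma_t)=\max\Phi_0-\max\Phi_n+\sum_{t<n}\bigl(I_t+|\gamma_t|^3\bigr).\tag{10}$$

Here $\max\Phi_0\ge\Phi_0(0)=0$. With $f(a)=\log(1+\gamma a)$, we have $\Phi_n(\gamma)=\sum_jn_j(\bar f_K-\bar f_{n_j})$. Applying (1) to $f$ and its $\gamma$-derivatives shows that, on $[-\theta,\theta]$, $|\Phi_n|\le2\theta D$ and $|\Phi_n'|+|\Phi_n''|\le CD$.

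Write $T=n-t$ and $w_t=\sum_{u\ge t}X_u^2$. Consider the steps with $T\ge T_0:=\lceil C_0(1+D)^{3/2}\rceil$, where $C_0$ is a large constant.

Symbols whose final count is not $K$ occupy at most $CD$ positions. Every other symbol that occurs in the last $T$ steps takes at most $K$ of them, including one of level $K-1$. Such a step has $|X_u|\ge c$, because $\rho<K-1$. Therefore $cT\le w_t\le9T$.

We claim that
$$I_t+|\gamma_t|^3\ge\frac{X_t^2}{2w_t}-C\Bigl(T^{-4/3}+\frac1m\Bigr).\tag{11}$$
This is immediate unless $|\gamma_t|^3<X_t^2/(2w_t)$. In that case $\gamma_t=O(T^{-1/3})$ is an interior maximizer, so $\Phi_t'(\gamma_t)=0$. We have
$$\Phi_t=\Phi_n+\sum_{u\ge t}g_u-T|\gamma|^3,\qquad g_u'(0)=X_u,\qquad g_u''(0)=-X_u^2-2b_uX_u .$$
Since $D\le T^{2/3}$, the first-order condition gives $\sum_{u\ge t}X_u=O(T^{2/3})$. As $|b_u-b_t|\le9T/m$, it follows that $\sum_{u\ge t}b_uX_u=O(T^{2/3}+T^2/m)$. Hence, for $|\gamma-\gamma_t|\le T^{-1/3}$,
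$$-\Phi_{t+1}''(\gamma)\le W:=w_t+C(T^{2/3}+T^2/m).$$
Also $\Phi_{t+1}'(\gamma_t)=-X_t+O(T^{-1/3})$. A move of length $|\Phi_{t+1}'(\gamma_t)|/W=O(1/T)$ stays in this neighborhood and in $[-\theta,\theta]$. Therefore $I_t\ge\Phi_{t+1}'(\gamma_t)^2/(2W)$, which proves (11).

Since $X_t^2/w_t\ge\log(w_t/w_{t+1})-C/T^2$, summing (11) over $T\ge T_0$ gives
$$\sum_{t<n}\bigl(I_t+|\gamma_t|^3\bigr)\ge\tfrac12\log(n/T_0)-C .$$
This also holds when $T_0>n$, as the left side is nonnegative. Combining it with (3), (9) and (10), we get
$$\operatorname{regret}(q^*,x^n)\le U-\tfrac12\log n-\tfrac\mu2D+\tfrac34\log(1+D)+C\le U-\tfrac12\log m+C.\qquad\square$$

**Theorem 16.** *If $n/m\to\rho\in W_K$ for some $K\ge2$, then*
$$G(n,m)=\tfrac12\log m+O(1).$$
*The rule $q^*$ is minimax among adaptive rules up to $O(1)$, while no prior on the hyperparameter improves on the best constant by more than $O(1)$.*

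*Proof.* Lemmas 14 and 15 show that $q^*$ saves at least $\frac12\log m-C$. Theorem 12 shows that no adaptive rule saves more than $\frac12\log m+C$. The last assertion follows from Lemma 14 and $R_{\rm fix}\le U$. □

## 5 Discussion

The optimality of the $1/3$-mixture extends far beyond the one-parameter family in which it was found. On large alphabets, no way of choosing the hyperparameter from the past improves on it by more than $O(m^{-2})$. For other sizes, the constant computed by the algorithm of [10] is optimal among adaptive rules up to a logarithmic term. Closing the linear gap to NML therefore requires predictions that leave the segment between the empirical and uniform distributions. These conclusions concern the worst case, and learning $\alpha$ can still help greatly on particular sequences.

The windows have a simple explanation. Between them, two counts are tied for the worst case, so the adversary can absorb random fluctuations by changing their proportions. Inside a window there is only one worst-case count, so the fluctuations must be undone before the sequence ends. A rule that bets on this reversal gains $\frac12\log m$.

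We have not determined the behavior at the endpoints of the windows, or whether $G$ converges between them. We also do not know whether the term $\log(2+n/m)$ in Theorem 12 can be replaced by a constant. Finally, $q^*$ uses the horizon $n$, and it would be interesting to know how much of its saving survives when $n$ is known only approximately.
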